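\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Id}{\textnormal{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Law}{Law}

\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{hyp}{Hypotheses (H)}

\title{On the Final Costs for which Mean-Field Value Functions are Semiconcave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
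We determine which final costs, defined on compactly supported measures over $\R^d$ with $d \geq 2$, produce a value function that is locally semiconcave along transport plans for all regular dynamics and running costs. They are exactly the locally semiconcave costs which are locally Lipschitz for the distance $W_1$. No continuity or measurability is presupposed. A single uncontrolled periodic velocity field already forces the Lipschitz bound, and it does so precisely when it has no one-dimensional linear factor. For $d \geq 2$, we also show that the critical semiconcavity exponent of the value functions generated by a semiconcave cost is twice the critical Lipschitz exponent of that cost. On the line, continuity is forced, but no modulus of continuity is.
\end{abstract}

\section{Introduction}

Value functions are seldom differentiable, and much of their analysis rests on semiconcavity instead \cite{CF,CS}. This approach was carried over to \textit{mean-field optimal control} by Bonnet and Frankowska \cite{BF,BFlong}. They showed that the value function of a controlled non-local continuity equation inherits the semiconcavity of the costs along the curves generated by arbitrary transport plans, and used this fact to study optimal feedbacks.

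Their semiconcavity theorem \cite[Theorem 7]{BF} involves two different metrics. The final cost is required to be semiconcave with a remainder of $W_2$-type, and also to be locally Lipschitz for $W_1$. In $\R^n$, the second requirement would follow from the first. For measures it is a true restriction, which says that one agent out of $N$ can change the cost by at most $O(1/N)$. It excludes for instance the semiconcave and locally $W_2$-Lipschitz cost $(\sigma(\mu)-1)^2$, where $\sigma(\mu)$ is the standard deviation of $\mu$. A similar pair of estimates underlies quantitative mean-field limits in stochastic control \cite{CDJS}. It is thus natural to ask whether $W_1$ is only a convenience of the proofs: \textit{for which final costs does the semiconcavity theorem hold?}

\medskip

We answer this question in dimension $d \geq 2$, for semiconcavity in the measure variable and for compact control sets. An arbitrary real function of compactly supported measures produces a semiconcave value function for all regular dynamics and running costs if and only if it is semiconcave and locally $W_1$-Lipschitz (Theorem \ref{thm:Main}). Moreover, one need only test the uncontrolled system
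\[
\dot x = (\sin x_2,\dots,\sin x_d,\sin x_1).
\]
The reason is geometric. A semiconcave functional can be discontinuous, but only through agents of vanishing mass lying outside the convex hull of the limit population (Theorem \ref{thm:Cont}). A nonlinear flow may bring each member of a finite configuration, at some time, inside the convex hull of the others. When this happens for arbitrarily large configurations, semiconcavity at all times bounds the influence of every agent (Theorem \ref{thm:Engulf}). Among periodic $C^2$ fields, we identify exactly those which force the Lipschitz bound (Theorem \ref{thm:Periodic}). The same estimate quantifies what is lost without it. For the cost $(\sigma(\mu)-1)^2$ and the system above, the value function is semiconcave at all times with a remainder in $L^q$ if and only if $q \geq 4$.

On the line, the rightmost agent is never overtaken and the answer changes: continuity remains necessary, but no modulus of continuity is (Theorem \ref{thm:Line}). Our tools also show that the equality of Dini and regularised derivatives, used in \cite{BF} to study feedbacks, holds for a semiconcave functional exactly at its points of continuity (Theorem \ref{thm:Der}).

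The semiconcavity results of \cite{BF,BFlong} are sufficient conditions, and we know of no earlier converse. Our sufficiency statement follows their argument. The model for the converse is the elementary fact that a periodic semiconcave function has a Lipschitz constant controlled by its semiconcavity constant, although our costs are not periodic. Convexity along all plans is studied, for lower semicontinuous functionals on $\Pcal_2$, in \cite{CSS,PS} under the name of total convexity. The preparatory results of Section \ref{section:Preli} borrow ideas from \cite{Kwapien,MWW} and from the theory of law-invariant risk measures \cite{CGLL,JST,Svindland}, as indicated there.

The article is organised as follows. Section \ref{section:Preli} deals with semiconcave functionals, and Section \ref{section:MFOCP} introduces the control problem and proves sufficiency. Section \ref{section:Converse} contains the converse results. Section \ref{section:Der} is devoted to regularised derivatives.

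\section{Preliminaries}
\label{section:Preli}

We begin by fixing notation, and then describe the continuity which follows from semiconcavity alone. We refer to \cite{AGS} for optimal transport and to \cite{Kallenberg} for probability theory.

\subsection{Semiconcavity in Wasserstein spaces}

Let $B_r \subset \R^d$ be the closed ball of radius $r$ centred at the origin, and $\Pcal_c(\R^d)$ the set of compactly supported probability measures. The subset $\Pcal(B_r)$ carries the narrow topology, which is compact and metrised by $W_1$. We write $K_\mu := \co(\supp \mu)$ for the convex hull of the support of $\mu$.

We represent transport plans as joint laws of random vectors on an atomless probability space. Thus $W_p(\mu,\nu)$, for $p \in [1,\infty]$, is the least value of the $L^p$-norm $\|X-Y\|_p$ among pairs with laws $\mu$ and $\nu$. Since only joint laws matter, independent auxiliary variables may always be assumed available. For $\phi : \Pcal_c(\R^d) \to \R$, we abbreviate $\phi(\Law X)$ to $\phi(X)$. Given $X_0,X_1$ and $\lambda \in [0,1]$, we set $X_\lambda := (1-\lambda)X_0+\lambda X_1$.

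\begin{Def}[Lipschitz and semiconcave functionals]
A map $\phi : \Pcal_c(\R^d) \to \R$ is \emph{locally $W_p$-Lipschitz} if it is $W_p$-Lipschitz on each $\Pcal(B_r)$. For $q \in [2,\infty]$, it is \emph{$q$-semiconcave} if for each $r>0$ there is $C_r \geq 0$ such that
\begin{equation}
\label{eq:SC}
(1-\lambda)\phi(X_0)+\lambda\phi(X_1)-\phi(X_\lambda) \leq C_r \lambda(1-\lambda)\|X_1-X_0\|_q^2
\end{equation}
for all $B_r$-valued $X_0,X_1$ and all $\lambda \in [0,1]$. We say \emph{semiconcave} for $2$-semiconcave.
\end{Def}

The case $q=2$ is the local semiconcavity of \cite[Definition 5]{BF}. It means that
\[
f_r(X) := C_r \E|X|^2-\phi(X)
\]
is convex on the set of $B_r$-valued random vectors. The property weakens as $q$ increases, and it includes no continuity or measurability requirement.

For a function on a convex subset of a normed space, semiconcavity with constant $C$ will mean the analogue of \eqref{eq:SC} for the given norm. We recall two classical facts.

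\begin{lem}[Oscillation and slope]
\label{lem:Osc}
Suppose that $g$ is semiconcave with constant $C$ and has oscillation at most $M$ on the closed ball of radius $r+1$ of a normed space. Then $g$ is $(M+C)$-Lipschitz on the concentric ball of radius $r$.
\end{lem}

\begin{proof}
Let $x \neq y$ lie in the smaller ball, and put $\delta := \|y-x\|$ and $z := y+(y-x)/\delta$. Then $y=(1-\lambda)x+\lambda z$ with $\lambda=\delta/(1+\delta)$, whence $g(x)-g(y) \leq \lambda(g(x)-g(z))+C\delta \leq (M+C)\delta$.
\end{proof}

Secondly, a locally semiconcave function $g$ on $\R^n$ has a non-empty Fr\'echet superdifferential $D^+g(y)$ at each point \cite[Section 3.3]{CS}. If $g$ has constant $C$ on a segment $[y,y']$ for some norm, then dividing the semiconcavity inequality by $\lambda$ and letting $\lambda \to 0^+$ gives
\begin{equation}
\label{eq:Super}
g(y') \leq g(y)+\langle \zeta,y'-y\rangle+C\|y'-y\|^2 \qquad \text{for all } \zeta \in D^+g(y).
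\end{equation}

\subsection{Continuity of semiconcave functionals}

The next auxiliary lemma spares us any a priori assumption on the costs. It combines two known ideas: a bounded centred variable is a difference of equidistributed ones \cite{Kwapien}, and sums of a few dependent uniform variables realise large classes of laws \cite{MWW}.

\begin{lem}[Local boundedness]
\label{lem:Bounded}
A semiconcave functional is bounded on each $\Pcal(B_r)$ and locally $W_\infty$-Lipschitz.
\end{lem}

\begin{proof}
By Lemma \ref{lem:Osc} applied in $L^\infty$, it is enough to prove boundedness. Put $R := 4(d+1)r$ and $f := f_R$. As $f(X) \geq 2f(0)-f(-X)$, we only need an upper bound on $f(X)$ for $B_r$-valued $X$. Such an $X$ is the average of the $d+1$ vectors $(d+1)\E X$ and $Z_ie_i$, $1 \leq i \leq d$, where each $Z_i$ is a centred real variable with $|Z_i| \leq R/2$. On constants, $f$ is a finite convex function on $B_R$, and is therefore bounded on $B_{R/4}$. It remains to bound $f(Z_ie_i)$.

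The law of $Z_i$ is a mixture of centred laws carried by pairs $\{-a,b\}$ with $0 \leq a,b \leq R/2$ \cite[Chapter 14]{Kallenberg}. Draw $(a,b)$ from the mixing measure and set $s := a+b$. Given $(a,b)$, let $Y$ be uniform on $[-s,s)$, and let $Y' \in [-s,s)$ be equal to $Y+2b$ modulo $2s$. If $s=0$, take $Y=Y'=0$. Conditionally on $(a,b)$, the variable $(Y'-Y)/2$ is centred with values in $\{-a,b\}$, so it has the law of $Z_i$. Since $Y'$, $-Y$ and $Y$ have the same law, convexity yields $f(Z_ie_i) \leq f(Ye_i)$.

Now let $\Theta$ be uniform on the unit sphere of $\R^3$ and independent of $s$. By Archimedes' theorem, $\langle z,\Theta\rangle$ is uniform on $[-|z|,|z|]$ for each $z \in \R^3$. Hence $s\Theta_1$ has the law of $Y$, and it is the midpoint of the variables $s\Theta_1 \pm \sqrt{R^2-s^2}\,\Theta_2$, both of which are uniform on $[-R,R]$. Thus $f(Ye_i) \leq f(R\Theta_1e_i)$, a number which does not depend on $X$.
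\end{proof}

The first item below is a form of the Fatou property of \cite{JST,Svindland}, and rests on the same use of conditional expectations. The second one locates all possible discontinuities.

\begin{thm}[Continuity and convex hulls]
\label{thm:Cont}
Let $\mu_n \to \mu$ in $\Pcal(B_r)$.
\begin{enumerate}
\item[$(i)$] Every semiconcave $\phi$ satisfies $\limsup_n \phi(\mu_n) \leq \phi(\mu)$.
\item[$(ii)$] One has $\phi(\mu_n) \to \phi(\mu)$ for every semiconcave $\phi$ if and only if
\begin{equation}
\label{eq:Hull}
\max_{x \in \supp\mu_n} \dist(x,K_\mu) \longrightarrow 0.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Let $\phi$ be semiconcave, and let $\Lambda$ be its $W_\infty$-Lipschitz constant on $\Pcal(B_r)$. We first show that
\begin{equation}
\label{eq:Bary}
\phi(Y)-\phi(X) \leq \Lambda \big\|\E[Y|X]-X\big\|_\infty+C_r\|Y-X\|_2^2
\end{equation}
for all $B_r$-valued $X,Y$. Set $Z := \E[Y|X]$. It suffices to prove that $f_r(Z) \leq f_r(Y)$, since this reads $\phi(Y)-\phi(Z) \leq C_r\|Y-Z\|_2^2$, and $\|Y-Z\|_2 \leq \|Y-X\|_2$.

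Consider first finitely valued variables $J$ and $Y'$, the latter in $B_r$. We may assume that $Y'=y_J(\theta)$, where $\theta$ is uniform on $\R/\mathbb{Z}$ and independent of $J$, and the $y_j$ are step functions. The variables $y_J(\theta+k/n)$, $1 \leq k \leq n$, have the law of $Y'$, and their average converges uniformly to $\E[Y'|J]$ as $n \to \infty$. As $f_r$ is convex and $L^\infty$-continuous, we get $f_r(\E[Y'|J]) \leq f_r(Y')$. Now choose $Y'$ with $\|Y'-Y\|_\infty \leq \epsilon$, and let $J$ be the cell containing $Z$ in a finite Borel partition of $B_r$ into sets of diameter at most $\epsilon$. Then $\|\E[Y'|J]-Z\|_\infty \leq 2\epsilon$, and \eqref{eq:Bary} follows by letting $\epsilon \to 0$.

By Skorokhod's theorem, there are $X_n \to X$ almost surely, with laws $\mu_n$ and $\mu$. Let $X'$ take finitely many values in $B_r$ and satisfy $\|X'-X\|_\infty \leq \epsilon$. Then $\E[X_n|X'] \to \E[X|X']$ uniformly, so \eqref{eq:Bary} gives
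\[
\limsup_n \phi(X_n) \leq \phi(X')+\Lambda\epsilon+C_r\epsilon^2 \leq \phi(X)+2\Lambda\epsilon+C_r\epsilon^2.
\]
This proves $(i)$.

Assume \eqref{eq:Hull} and fix $\epsilon \in (0,1)$. There are $M \geq 1$ and finitely many probability measures $\rho_j \leq M\mu$ whose barycentres $b_j$ are $\epsilon$-dense in $K_\mu$. Indeed, write each point of a finite $\epsilon/2$-net of $K_\mu$ as a convex combination of points of $\supp\mu$, and replace each of the latter by the normalised restriction of $\mu$ to the ball of radius $\epsilon/2$ around it. For large $n$, the event $A := \{|X_n-X|>\epsilon\}$ has probability at most $\epsilon/M$, and there is a Borel map $j(\cdot)$ with $|X_n-b_{j(X_n)}| \leq 2\epsilon$ almost surely.

Let $G$ be an event of probability $\epsilon$ independent of $(X,X_n)$. On $A$, draw $Y$ from $\rho_{j(X_n)}$, and on $A^c \setminus G$, set $Y := X$. These two cases contribute at most $M\PP(A)\mu+(1-\epsilon)\mu \leq \mu$ to the law of $Y$. On $A^c \cap G$, draw $Y$ from the normalised remainder, so that $\Law Y=\mu$. By construction,
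\[
\big|\E[Y|X,X_n]-X_n\big| \leq (2+2r)\epsilon, \qquad \|Y-X_n\|_2^2 \leq \epsilon^2+8r^2\epsilon.
\]
The first bound persists after conditioning on $X_n$ alone. Applying \eqref{eq:Bary} to the pair $(X_n,Y)$ and letting $n \to \infty$, then $\epsilon \to 0$, we obtain $\liminf_n\phi(\mu_n) \geq \phi(\mu)$.

Conversely, if \eqref{eq:Hull} fails, some points $x_n \in \supp\mu_n$ accumulate at a point $x \notin K_\mu$. Choose $\xi$ with $\langle\xi,x\rangle>\max_{K_\mu}\langle\xi,\cdot\rangle$. The functional
\begin{equation}
\label{eq:Max}
\phi_\xi(\nu) := -\max_{y \in \supp\nu}\langle\xi,y\rangle
\end{equation}
satisfies \eqref{eq:SC} with $C_r=0$, and $\phi_\xi(\mu_n) \not\to \phi_\xi(\mu)$.
\end{proof}

\section{Mean-field optimal control}
\label{section:MFOCP}

Fix $T>0$ and an arbitrary map $\varphi : \Pcal_c(\R^d) \to \R$. We consider the value function
\[
\Vcal(\tau,\mu) := \inf_{u(\cdot)} \bigg[\int_\tau^T L(\mu(t),u(t))\,\mathrm{d}t+\varphi(\mu(T))\bigg],
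\]
where $u : [0,T] \to U$ is measurable and
\[
\partial_t\mu(t)+\Div_x\big(v(t,\mu(t),u(t))\mu(t)\big)=0, \qquad \mu(\tau)=\mu.
\]
The data $(U,v,L)$ are subject to the following assumptions. They are modelled on hypotheses (OCP) and (R) of \cite{BF}, with bounded controls and without the differentiability requirements.

\begin{hyp}
The set $U \subset \R^m$ is non-empty and compact, and the following holds.
\begin{enumerate}
\item[$(i)$] The field $v(t,\mu,u,x) \in \R^d$ is continuous in $(t,u)$, and its norm is bounded by a constant multiple of $1+|x|+\int|y|\,\mathrm{d}\mu(y)$.
\item[$(ii)$] For each $r>0$ there is $\ell_r$ such that, for all $(t,u)$, all $x_0,x_1 \in B_r$ and all $B_r$-valued $X_0,X_1$, the vectors $v_\lambda := v(t,\Law X_\lambda,u,(1-\lambda)x_0+\lambda x_1)$ satisfy
\[
\begin{aligned}
|v_1-v_0| &\leq \ell_r\big(|x_1-x_0|+\|X_1-X_0\|_1\big), \\
|(1-\lambda)v_0+\lambda v_1-v_\lambda| &\leq \ell_r\lambda(1-\lambda)\big(|x_1-x_0|^2+\|X_1-X_0\|_2^2\big).
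\end{aligned}
\]
\item[$(iii)$] The cost $L(\mu,u)$ is continuous in $u$. It is semiconcave and locally $W_1$-Lipschitz in $\mu$, uniformly in $u$.
\end{enumerate}
\end{hyp}

Under (H), the state equation has the unique solution $\mu(t)=\Phi^u_{(\tau,t)}[\mu]_\#\mu$, where the non-local flow $y(t)=\Phi^u_{(\tau,t)}[\mu](x)$ solves $\dot y=v(t,\mu(t),u(t),y)$ with $y(\tau)=x$. See \cite{ContInc} and \cite[Theorem 2]{BF}. We need a pointwise form of the interpolation estimates of \cite{BFlong}.

\begin{lem}[Estimates on non-local flows]
\label{lem:Flow}
Assume \textnormal{(H)} and let $r>0$. There are $R,c>0$, independent of $u(\cdot)$ and of $\tau \leq t$, with the following property. Let $X_0,X_1$ be $B_r$-valued, and put $\Delta := |X_1-X_0|$ and $Y^\lambda := \Phi^u_{(\tau,t)}[\Law X_\lambda](X_\lambda)$. Then, at every point of the probability space, $|Y^\lambda| \leq R$ and
\begin{gather}
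\label{eq:FlowLip}
|Y^1-Y^0| \leq c(\Delta+\E\Delta), \qquad \Delta \leq c\big(|Y^1-Y^0|+\E\Delta\big), \\
\label{eq:FlowSC}
|(1-\lambda)Y^0+\lambda Y^1-Y^\lambda| \leq c\lambda(1-\lambda)\big(\Delta^2+\E[\Delta^2]\big).
\end{gather}
\end{lem}

\begin{proof}
Suppose that $|\dot Z| \leq \ell(|Z|+\E|Z|)+H$ on $[\tau,T]$, with $H \geq 0$ random and constant in time. Gr\"onwall's lemma, applied to $\E|Z|$ and then to $|Z|$, bounds $|Z(t)|$ by a multiple of $|Z(\tau)|+\E|Z(\tau)|+H+\E H$.

Taking $Z=Y^\lambda$ and using (H)-$(i)$ gives $R$. Taking $Z=Y^1-Y^0$ and $H=0$ gives the first bound in \eqref{eq:FlowLip}. The second follows from Gr\"onwall's lemma backward in time, since $\E|Z|$ is now bounded by a multiple of $\E\Delta$. Finally, $Z=(1-\lambda)Y^0+\lambda Y^1-Y^\lambda$ vanishes at time $\tau$. By (H)-$(ii)$ and \eqref{eq:FlowLip}, it satisfies the differential inequality with $H$ a multiple of $\lambda(1-\lambda)(\Delta^2+\E[\Delta^2])$.
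\end{proof}

For $p=1$, the next statement is the measure part of \cite[Theorem 7]{BF} in our setting.

\begin{prop}[Sufficiency]
\label{prop:Suff}
Assume \textnormal{(H)}, and let $\varphi$ be semiconcave and locally $W_p$-Lipschitz for some $p \in [1,\infty]$. Then $\Vcal(\tau,\cdot)$ is $2p$-semiconcave, uniformly in $\tau \in [0,T]$.
\end{prop}

\begin{proof}
Use Lemma \ref{lem:Flow} with $t=T$, and let $\Lambda$ be the $W_p$-Lipschitz constant of $\varphi$ on $\Pcal(B_R)$. Then
\[
\begin{aligned}
(1-\lambda)\varphi(Y^0)+\lambda\varphi(Y^1)-\varphi(Y^\lambda)
&\leq C_R\lambda(1-\lambda)\|Y^1-Y^0\|_2^2+\Lambda\|(1-\lambda)Y^0+\lambda Y^1-Y^\lambda\|_p \\
&\leq c'\lambda(1-\lambda)\|\Delta\|_{2p}^2,
\end{aligned}
\]
with $c'$ independent of $u(\cdot)$ and $\tau$. The running cost is treated likewise, with $p=1$. The total costs are thus uniformly bounded and uniformly $2p$-semiconcave on $\Pcal(B_r)$, and both properties pass to their infimum.
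\end{proof}

\begin{Def}[Universal costs]
The final cost $\varphi$ is \emph{universal} if, for all data $(U,v,L)$ satisfying \textnormal{(H)} and every $\tau \in [0,T]$, the map $\Vcal(\tau,\cdot)$ is finite and semiconcave.
\end{Def}

\section{Properties of the final cost}
\label{section:Converse}

We now turn to necessary conditions. Given $w \in C^2(\R^d,\R^d)$ with at most linear growth, we call \textit{free problem} the one with data $U=\{0\}$, $L=0$ and $v=w(x)$. It satisfies (H), and its value function is
\[
\Vcal_w(\tau,\mu)=\varphi\big((\Psi_\tau)_\#\mu\big),
\]
where the $C^2$-diffeomorphism $\Psi_\tau$ is the flow of $w$ from time $\tau$ to time $T$. In particular, $\Vcal_w(T,\cdot)=\varphi$.

\subsection{Engulfing flows and Lipschitz estimates}

\begin{Def}[Engulfing fields]
\label{def:Engulf}
The field $w$ is \emph{engulfing} if for every $r>0$ there is a finite set $S \subset \R^d$, with $B_r \subset \co S$, such that each $a \in S$ satisfies
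\[
\Psi_\tau^{-1}(a) \in \operatorname{int}\co\Psi_\tau^{-1}(S)
\]
for some $\tau \in [0,T]$ depending on $a$.
\end{Def}

In words, each of the agents whose final positions form $S$ is surrounded by the others at some time.

\begin{thm}[From semiconcavity to Lipschitz regularity]
\label{thm:Engulf}
Let $w$ be engulfing, $\varphi$ be semiconcave and $p \in [1,\infty)$. Suppose that $\Vcal_w(\tau,\cdot)$ is $2p$-semiconcave for each $\tau \in [0,T]$, with constants that may depend on $\tau$. Then for every $r>0$ there is $\Lambda_r \geq 0$ such that
\begin{equation}
\label{eq:Lorentz}
|\varphi(X)-\varphi(Y)| \leq \Lambda_r\int_0^\infty \PP(|X-Y|>s)^{1/p}\,\mathrm{d}s
\end{equation}
for all $B_r$-valued $X,Y$. Consequently, $\varphi$ is locally $W_{p'}$-Lipschitz for every $p'>p$, and it is locally $W_1$-Lipschitz if $p=1$.
\end{thm}

\begin{proof}
Take $S$ as in Definition \ref{def:Engulf} for the radius $r+1$. For $a \in S$, let $\tau_a$ be a corresponding time and write $\Psi^a := \Psi_{\tau_a}$. Choose $\delta,\kappa,R>0$ such that $S \subset B_R$ and, for all $a \in S$,
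\[
(\Psi^a)^{-1}(a)+B_\delta \subset \co\,(\Psi^a)^{-1}(S), \qquad
\big\|\mathrm{D}[(\Psi^a)^{-1}](a)\big\| \leq \kappa, \qquad
(\Psi^a)^{-1}(\co S) \subset B_R.
\]
Let $C$ be a common $2p$-semiconcavity constant on $\Pcal(B_R)$ for $\varphi$ and the finitely many maps $\Vcal_w(\tau_a,\cdot)$.

\smallskip
\noindent\textit{Step 1: moving $n$ agents out of $N$.} Fix $1 \leq n \leq N$ and $x_{n+1},\dots,x_N \in B_r$. On $(\R^d)^n$, with the norm $\max_i|z_i|$, define
\[
g(z) := \varphi\Big(\frac1N\sum_{i \leq n}\delta_{z_i}+\frac1N\sum_{i>n}\delta_{x_i}\Big), \qquad
g_a(y) := g\big(\Psi^a(y_1),\dots,\Psi^a(y_n)\big).
\]
Observe that $g_a(y)$ is the value of $\Vcal_w(\tau_a,\cdot)$ at the empirical measure of the points $y_i$, $i \leq n$, and $(\Psi^a)^{-1}(x_i) \in B_R$, $i>n$. Hence $g$ and the $g_a$ are locally semiconcave, and on $(B_R)^n$ they admit the constant
\[
\eta := C(n/N)^{1/p}.
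\]
By \eqref{eq:Super}, any one of these functions, say $h$, satisfies
\begin{equation}
\label{eq:SuperN}
h(y') \leq h(y)+\sum_{i \leq n}\langle\zeta_i,y_i'-y_i\rangle+4R^2\eta
\qquad \text{for } y,y' \in (B_R)^n \text{ and } \zeta \in D^+h(y).
\end{equation}

Let $z^*$ minimise $g$ over the finite set $S^n$. Given $z \in (\co S)^n$, pick $\zeta \in D^+g(z)$ and let $z_i'$ minimise $\langle\zeta_i,\cdot\rangle$ over $S$. Then \eqref{eq:SuperN} yields
\begin{equation}
\label{eq:Lower}
g(z^*) \leq g(z') \leq g(z)+4R^2\eta.
\end{equation}

To bound $g$ from above, we fix one $\zeta \in D^+g(z^*)$ and estimate its components at different times. Let $a \in S$, and put $I_a := \{i : z_i^*=a\}$ and $y_i := (\Psi^a)^{-1}(z_i^*)$ for $i \leq n$. By the chain rule, the vectors $\zeta_i' := \mathrm{D}\Psi^a(y_i)^\top\zeta_i$ form an element of $D^+g_a(y)$. For $i \in I_a$, the choice of $\delta$ provides $y_i' \in (\Psi^a)^{-1}(S)$ such that
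\[
\langle\zeta_i',y_i'-y_i\rangle \leq -\delta|\zeta_i'|.
\]
For $i \notin I_a$, set $y_i' := y_i$. The minimality of $z^*$ gives $g_a(y') \geq g_a(y)$, so \eqref{eq:SuperN} implies that $\delta\sum_{i \in I_a}|\zeta_i'| \leq 4R^2\eta$. Since $|\zeta_i| \leq \kappa|\zeta_i'|$ for $i \in I_a$, summing over $a \in S$ gives
\[
\sum_{i \leq n}|\zeta_i| \leq 4R^2\kappa|S|\,\eta/\delta.
\]
We insert this in \eqref{eq:SuperN} for $h=g$ and $y=z^*$, and combine the result with \eqref{eq:Lower}. The oscillation of $g$ on $(B_{r+1})^n$ is then at most $A\eta$, where $A := 8R^2+8R^3\kappa|S|/\delta$. By Lemma \ref{lem:Osc}, the function $g$ is Lipschitz on $(B_r)^n$ with constant $\Lambda_r(n/N)^{1/p}$, where $\Lambda_r := (A+1)C$ depends neither on $n,N$ nor on the frozen agents.

\smallskip
\noindent\textit{Step 2: empirical measures.} Let $x,y \in (B_r)^N$. Move each $x_i$ towards $y_i$ in a straight line at unit speed, stopping it on arrival. At time $s$, the number of moving agents is $n_N(s) := \#\{i : |x_i-y_i|>s\}$. Applying Step 1 between consecutive arrival times, we get
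\begin{equation}
\label{eq:Empirical}
\Big|\varphi\Big(\frac1N\sum_i\delta_{x_i}\Big)-\varphi\Big(\frac1N\sum_i\delta_{y_i}\Big)\Big|
\leq \Lambda_r\int_0^{2r}\Big(\frac{n_N(s)}{N}\Big)^{1/p}\mathrm{d}s.
\end{equation}

\smallskip
\noindent\textit{Step 3: general measures.} Let the pairs $(x_i,y_i)$ be independent copies of $(X,Y)$. Almost surely, the two empirical measures converge narrowly to the laws of $X$ and $Y$ and are carried by the supports of these laws. Thus \eqref{eq:Hull} holds, and by Theorem \ref{thm:Cont} the left-hand side of \eqref{eq:Empirical} tends to $|\varphi(X)-\varphi(Y)|$. By the Glivenko--Cantelli theorem, $n_N(s)/N \to \PP(|X-Y|>s)$ uniformly in $s$, almost surely. This proves \eqref{eq:Lorentz}.

For $p=1$, the integral in \eqref{eq:Lorentz} equals $\|X-Y\|_1$. For $p<p'<\infty$, Markov's inequality bounds the integrand by $\min\{1,(\|X-Y\|_{p'}/s)^{p'/p}\}$, whose integral is $\frac{p'}{p'-p}\|X-Y\|_{p'}$.
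\end{proof}

\subsection{Periodic fields and the characterisation of universal costs}

We say that $w$ has a \textit{one-dimensional linear factor} if there is a unit vector $\xi$ such that $\langle\xi,w(x)\rangle$ depends only on $\langle\xi,x\rangle$. This is always the case when $d=1$. For periodic fields, it is the only obstruction.

\begin{thm}[The periodic dichotomy]
\label{thm:Periodic}
Let $w \in C^2(\R^d,\R^d)$ be periodic with respect to a lattice of full rank. The following are equivalent.
\begin{enumerate}
\item[$(a)$] The field $w$ has no one-dimensional linear factor.
\item[$(b)$] The field $w$ is engulfing.
\item[$(c)$] Every $\varphi$ for which all the maps $\Vcal_w(\tau,\cdot)$ are semiconcave is locally $W_1$-Lipschitz.
\item[$(d)$] Every such $\varphi$ is continuous on each $\Pcal(B_r)$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\varphi=\Vcal_w(T,\cdot)$, Theorem \ref{thm:Engulf} with $p=1$ shows that $(b)$ implies $(c)$. Clearly $(c)$ implies $(d)$.

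\smallskip
\noindent\textit{Proof that $(a)$ implies $(b)$.} We first show that overtaking occurs in every direction. Given a unit vector $\xi$, there are points $a,b$ with $\langle\xi,b-a\rangle=0$ and $\langle\xi,w(b)-w(a)\rangle>0$. Since $\Psi_\tau^{-1}(x)=x-(T-\tau)w(x)+o(T-\tau)$, we have $\langle\xi,\Psi_\tau^{-1}(a)-\Psi_\tau^{-1}(b)\rangle>0$ for some $\tau<T$. After moving $b$ slightly in the direction $\xi$, we also have $\langle\xi,b-a\rangle>0$. Both inequalities are open conditions on $\xi$. By compactness of the sphere, there are $c>0$ and a finite family of triples which contains, for each unit $\xi$, a triple $(a_\xi,b_\xi,\tau_\xi)$ with
\begin{equation}
\label{eq:Overtake}
\langle\xi,b_\xi-a_\xi\rangle \geq c, \qquad
\big\langle\xi,\Psi_{\tau_\xi}^{-1}(a_\xi)-\Psi_{\tau_\xi}^{-1}(b_\xi)\big\rangle \geq c.
\end{equation}

We now place copies of these pairs around a large sphere. Let $D$ bound the covering radius of the lattice, as well as all the numbers $|\Psi_\tau^{-1}(a_\xi)|$ and $|\Psi_\tau^{-1}(b_\xi)|$ for $\tau \in [0,T]$. Put $\epsilon := c/(5D)$, which is less than $1$ because $c \leq 2D$, and let $\Xi$ be a finite $\epsilon$-net of the unit sphere. Given $\rho \geq 3D/\epsilon^2$, choose lattice points $k_\xi$ with $|k_\xi-\rho\xi| \leq D$ and set
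\[
S := \bigcup_{\xi \in \Xi}\{k_\xi+a_\xi,\;k_\xi+b_\xi\}.
\]
The flow commutes with lattice translations. Hence, for every $\tau$, the two points of $\Psi_\tau^{-1}(S)$ labelled by $\xi$ lie within $2D$ of $\rho\xi$ and within $2D$ of each other. For any unit vector $\zeta$, it follows that
\begin{equation}
\label{eq:Support}
\max_{y \in \Psi_\tau^{-1}(S)}\langle\zeta,y\rangle \geq \rho(1-\epsilon^2/2)-2D.
\end{equation}
In particular, $\co S$ contains any prescribed ball $B_r$ when $\rho$ is large.

Suppose that a point $y \in \Psi_\tau^{-1}(S)$ labelled by $\xi$ is not interior to $\co\Psi_\tau^{-1}(S)$. Then $y$ attains the maximum in \eqref{eq:Support} for some unit $\zeta$, and therefore
\[
|\zeta-\xi|^2=2-2\langle\zeta,\xi\rangle \leq \epsilon^2+8D/\rho \leq 4\epsilon^2.
\]
The other point $y'$ of the pair then satisfies
\[
\langle\xi,y'-y\rangle \leq \langle\zeta,y'-y\rangle+4\epsilon D \leq 4\epsilon D<c.
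\]
By \eqref{eq:Overtake}, this is impossible for the agent ending at $k_\xi+a_\xi$ when $\tau=T$, and for the agent ending at $k_\xi+b_\xi$ when $\tau=\tau_\xi$. Thus $w$ is engulfing.

\smallskip
\noindent\textit{Proof that $(d)$ implies $(a)$.} Suppose that $\langle\xi,w(x)\rangle=w_0(\langle\xi,x\rangle)$ for a unit $\xi$. The function $w_0$ is $C^2$ with bounded derivatives, and $\langle\xi,\Psi_\tau(x)\rangle=\beta_\tau(\langle\xi,x\rangle)$, where $\beta_\tau$ is the flow of $w_0$ from $\tau$ to $T$. Uniformly on $[0,T] \times \R$, the derivative $\beta_\tau'$ is bounded below by a positive constant and $\beta_\tau''$ is bounded. For $k$ large, we thus have $k(\beta_\tau')^2+\beta_\tau'' \geq 0$, so that all the functions $e^{k\beta_\tau}$ are convex. Set
\[
\varphi(\mu) := -\max_{x \in \supp\mu}e^{k\langle\xi,x\rangle}.
\]
Then $\Vcal_w(\tau,X)=-\|e^{k\beta_\tau(\langle\xi,X\rangle)}\|_\infty$ is concave in $X$ for each $\tau$. However, $\varphi$ is discontinuous along the sequence $(1-\frac1n)\delta_0+\frac1n\delta_\xi$, so $(d)$ fails.
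\end{proof}

We can now answer the question raised in the introduction.

\begin{thm}[Characterisation of universal costs]
\label{thm:Main}
Let $d \geq 2$ and let $\varphi : \Pcal_c(\R^d) \to \R$ be any map. The following are equivalent.
\begin{enumerate}
\item[$(a)$] The cost $\varphi$ is semiconcave and locally $W_1$-Lipschitz.
\item[$(b)$] The cost $\varphi$ is universal.
\item[$(c)$] For $w(x) := (\sin x_2,\dots,\sin x_d,\sin x_1)$, the map $\Vcal_w(\tau,\cdot)$ is semiconcave for each $\tau \in [0,T]$.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition \ref{prop:Suff} shows that $(a)$ implies $(b)$, and $(c)$ is a special case of $(b)$. By Theorem \ref{thm:Periodic}, it remains to check that $w$ has no one-dimensional linear factor. If it had one, the gradient $(\xi_{i-1}\cos x_i)_i$ of $\langle\xi,w\rangle$ would be a multiple of $\xi$ at every point, indices being taken modulo $d$. Choose $i$ with $\xi_{i-1} \neq 0$, and take $x_i=0$ and all the other coordinates equal to $\pi/2$. We find that $\xi=\pm e_i$, which contradicts $\xi_{i-1} \neq 0$ since $d \geq 2$.
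\end{proof}

One may also keep a controlled system fixed and let only the running cost vary.

\begin{cor}[Fixed control systems]
Let $(U,v)$ be as in \textnormal{(H)}, with $v$ Lipschitz in $u$ uniformly on each $[0,T] \times \Pcal(B_r) \times B_r$. Suppose that $v(t,\mu,u_0,x)=w(x)$ for some $u_0 \in U$ and some engulfing field $w$. Then $\Vcal(\tau,\cdot)$ is semiconcave for all $\tau$ and all $L$ satisfying \textnormal{(H)}-$(iii)$ if and only if $\varphi$ is semiconcave and locally $W_1$-Lipschitz.
\end{cor}

\begin{proof}
Only necessity needs a proof. The cost $\varphi=\Vcal(T,\cdot)$ is semiconcave, hence locally $W_\infty$-Lipschitz by Lemma \ref{lem:Bounded}. By Gr\"onwall's lemma, for each $r$ there is $k_r$ such that, for initial measures in $\Pcal(B_r)$, replacing $u_0$ by $u(\cdot)$ changes the final cost by at most $k_r\int_\tau^T|u(t)-u_0|\,\mathrm{d}t$. For $L := k_r|u-u_0|$, we therefore have $\Vcal=\Vcal_w$ on $[0,T] \times \Pcal(B_r)$. As $r$ is arbitrary, each $\Vcal_w(\tau,\cdot)$ is semiconcave, and Theorem \ref{thm:Engulf} applies.
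\end{proof}

\begin{cor}[Doubling of exponents]
Let $d \geq 2$ and let $\varphi$ be semiconcave. Denote by $p^*$ the infimum of those $p \in [1,\infty]$ for which $\varphi$ is locally $W_p$-Lipschitz. Denote by $q^*$ the infimum of those $q \in [2,\infty]$ for which $\Vcal(\tau,\cdot)$ is $q$-semiconcave for all $\tau$ and all data satisfying \textnormal{(H)}. Then $q^*=2p^*$.
\end{cor}

\begin{proof}
Both sets of exponents contain $\infty$, by Lemma \ref{lem:Bounded} and Proposition \ref{prop:Suff}. The latter gives $q^* \leq 2p^*$. Theorem \ref{thm:Engulf}, applied to the field of Theorem \ref{thm:Main}, gives $p^* \leq q^*/2$.
\end{proof}

As an illustration, let $\varphi := (\sigma-1)^2$ with $\sigma(X) := \|X-\E X\|_2$. This cost is locally $W_2$-Lipschitz, and it is semiconcave because $\E|X|^2-\varphi(X)=|\E X|^2+2\sigma(X)-1$ is convex. For $\mu_\epsilon := (1-\epsilon)\delta_0+\epsilon\delta_{e_1}$, we have $\varphi(\delta_0)-\varphi(\mu_\epsilon) \sim 2\sqrt\epsilon$, while $W_p(\delta_0,\mu_\epsilon)=\epsilon^{1/p}$. Hence $\varphi$ is not locally $W_p$-Lipschitz for any $p<2$. For an engulfing field $w$, the maps $\Vcal_w(\tau,\cdot)$ are thus all $q$-semiconcave exactly when $q \geq 4$.

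It matters in Theorem \ref{thm:Main} that \eqref{eq:SC} is required along all plans. The discontinuous functional equal to $-1$ on Dirac masses and to $0$ elsewhere is invariant under all flows. It is also concave along $W_2$-geodesics, since by monotonicity of optimal plans an interior point of a geodesic is a Dirac mass only if both endpoints are.

\subsection{The one-dimensional case}

No field on the line is engulfing. To see what remains of Theorem \ref{thm:Main}, we first show that a discontinuity grows linearly when the outlying agents are pushed further away.

\begin{lem}[Amplification of jumps]
\label{lem:Jump}
Let $\phi$ be semiconcave, and suppose that its restriction to $\Pcal(B_r)$ is discontinuous at $\mu$. Let $\Pi$ be the Euclidean projection onto $K_\mu$ and $F := \Id-\Pi$. Then there are $c>0$ and $B_r$-valued $X_n$, with $\Law X_n \to \mu$ and $\|F(X_n)\|_2 \to 0$, such that
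\begin{equation}
\label{eq:Jump}
\psi\big(X_n+sF(X_n)\big)-\psi(X_n) \leq -cs+Cs(1+s)\|F(X_n)\|_2^2
\end{equation}
for every $s>0$ and every semiconcave $\psi$ equal to $\phi$ on $\Pcal(B_r)$. Here $C$ is any semiconcavity constant of $\psi$ on $\Pcal(B_{(1+2s)r})$.
\end{lem}

\begin{proof}
By Theorem \ref{thm:Cont}-$(i)$, there are $c>0$ and $B_r$-valued $X_n$ with $\Law X_n \to \mu$ and $\phi(X_n) \leq \phi(\mu)-2c$. Since $F$ is continuous and vanishes on $\supp\mu$, we have $\|F(X_n)\|_2 \to 0$. By Theorem \ref{thm:Cont}-$(ii)$, $\phi(\Pi(X_n)) \to \phi(\mu)$. After discarding finitely many terms, we thus have $\psi(X_n)-\psi(\Pi(X_n)) \leq -c$. It remains to apply \eqref{eq:SC} to the decomposition
\[
X_n=\tfrac{s}{1+s}\,\Pi(X_n)+\tfrac{1}{1+s}\big(X_n+sF(X_n)\big). \qedhere
\]
\end{proof}

\begin{thm}[Continuity without a modulus]
\label{thm:Line}
In every dimension, a universal cost is continuous on each $\Pcal(B_r)$. If $d=1$, then for any function $\omega : (0,1] \to (0,\infty)$ with $\omega(0^+)=0$, there is a universal cost $\varphi$ such that
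\[
\sup_{\mu \in \Pcal([0,1]) \setminus \{\delta_0\}}\frac{|\varphi(\mu)-\varphi(\delta_0)|}{\omega(W_1(\mu,\delta_0))}=+\infty.
\]
\end{thm}

\begin{proof}
Suppose that a universal cost $\varphi$ is discontinuous on $\Pcal(B_r)$, and apply Lemma \ref{lem:Jump} to it. Given $s>0$, let $\chi \geq 0$ be smooth and compactly supported, equal to $0$ on $[0,r]$ and to $1$ on $[r+1,(1+2s)r+1]$. For $k$ large, the flow $\Psi_0$ of $w(x) := -k\chi(|x|)x$ fixes each point of $B_r$ and maps $B_{(1+2s)r}$ into $B_{r+1}$. We use \eqref{eq:Jump} with $\psi := \Vcal_w(0,\cdot)$ and let $n \to \infty$. This shows that the oscillation of $\varphi$ on $\Pcal(B_{r+1})$ is at least $cs$. As $s$ is arbitrary, this contradicts Lemma \ref{lem:Bounded}.

Now let $d=1$. Choose $\epsilon_n \in (0,1)$ with $\omega(\epsilon_n) \leq e^{-n^2}/n$, and define
\[
\varphi(X) := -\sup\Big\{e^{-n^2}\,\E\big[H(e^{nX}-1)\big] \;:\; n \geq 1,\ 0 \leq H \leq 1/\epsilon_n,\ \E H \leq 1\Big\},
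\]
where $H$ ranges over random variables. This is finite for bounded $X$. It depends only on the law of $X$, because $H$ may be replaced by $\E[H|X]$. We have $\varphi(\delta_0)=0$, while $\mu_n := (1-\epsilon_n)\delta_0+\epsilon_n\delta_1$ satisfies $\varphi(\mu_n) \leq -e^{-n^2}$ and $W_1(\mu_n,\delta_0)=\epsilon_n$. The supremum in the statement is therefore infinite.

To prove that $\varphi$ is universal, consider any data satisfying (H), and use the notation of Lemma \ref{lem:Flow} with $t=T$. Apply that lemma to all pairs $(X_\lambda,X_{\lambda'})$. At each point of the probability space, the real function $y(\lambda) := Y^\lambda$ is then both semiconcave and semiconvex, hence $C^{1,1}$, and for almost every $\lambda$
\[
|y''| \leq 2c\big(\Delta^2+\E[\Delta^2]\big), \qquad \Delta \leq c\big(|y'|+\E\Delta\big).
\]
Thus $|y''| \leq A(|y'|^2+\E[\Delta^2])$ for a constant $A$ depending only on $c$. Put $b := \sup_n ne^{nR-n^2}$. From the identity $(e^{ny})''=ne^{ny}(n|y'|^2+y'')$, we obtain
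\[
e^{-n^2}(e^{ny})'' \geq
\begin{cases}
-Ab\,\E[\Delta^2] & \text{if } n \geq A, \\
-2cb\big(\Delta^2+\E[\Delta^2]\big) & \text{if } n<A.
\end{cases}
\]
Multiply by $H$ and take expectations. We use $\E H \leq 1$ in the first case, and $H \leq 1/\epsilon_n$ in the second, which concerns only finitely many $n$. The second derivative of $\lambda \mapsto e^{-n^2}\E[H(e^{nY^\lambda}-1)]$ is then at least $-c'\,\E[\Delta^2]$ in the sense of distributions, with $c'$ independent of $n$, $H$, $u(\cdot)$ and $\tau$. Taking the supremum over $(n,H)$, we see that the final cost is a semiconcave function of the initial measure, uniformly in the control. We conclude as in Proposition \ref{prop:Suff}.
\end{proof}

\section{Regularised derivatives}
\label{section:Der}

The upper semicontinuity of the optimal feedback is derived in \cite{BF} from the equality of two directional derivatives. We close by determining when this equality holds.

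\begin{Def}[Lower derivatives, after \cite{BF}]
For $\phi : \Pcal_c(\R^d) \to \R$, $F \in C^0(\R^d,\R^d)$ and $\epsilon>0$, set $Q_\epsilon(\nu) := \big(\phi((\Id+\epsilon F)_\#\nu)-\phi(\nu)\big)/\epsilon$. Given $R>0$, define
\[
\partial^-_{\mathrm{D}}\phi(\mu)(F) := \liminf_{\epsilon \to 0^+}Q_\epsilon(\mu), \qquad
\partial^-_{o,R}\phi(\mu)(F) := \liminf_{\epsilon \to 0^+,\ \nu \to \mu}Q_\epsilon(\nu),
\]
where $\nu \in \Pcal(\supp\mu+B_R)$ converges narrowly and may be equal to $\mu$.
\end{Def}

\begin{thm}[Equality of the lower derivatives]
\label{thm:Der}
Let $\phi$ be semiconcave and $\mu \in \Pcal_c(\R^d)$. Then
\begin{equation}
\label{eq:Der}
\partial^-_{\mathrm{D}}\phi(\mu)(F)=\partial^-_{o,R}\phi(\mu)(F) \qquad \text{for all } R>0 \text{ and } F \in C^0(\R^d,\R^d)
\end{equation}
if and only if the restriction of $\phi$ to every $\Pcal(B_r)$ containing $\mu$ is continuous at $\mu$.
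\end{thm}

\begin{proof}
Suppose that continuity fails on $\Pcal(B_r)$, and take $F$ and $c$ from Lemma \ref{lem:Jump}. As $F$ vanishes on $\supp\mu$, the Dini derivative is zero. On the other hand, \eqref{eq:Jump} with $\psi=\phi$ and $s=1/n$ shows that $\partial^-_{o,R}\phi(\mu)(F) \leq -c$ whenever $R>2r$.

Suppose now that continuity holds. The inequality $\partial^-_{o,R} \leq \partial^-_{\mathrm{D}}$ is immediate. For the other one, let $\epsilon_n \to 0^+$ and $\nu_n \to \mu$ in $\Pcal(\supp\mu+B_R)$, and take $X_n \to X$ almost surely with these laws. Fix $\delta \in (0,1]$. All the variables below take values in a ball independent of $n$ and $\delta$, on which we denote by $C$ a semiconcavity constant of $\phi$. When $\epsilon_n<\delta$, \eqref{eq:SC} gives
\[
Q_{\epsilon_n}(\nu_n) \geq Q_\delta(\nu_n)-C\delta\|F(X_n)\|_2^2.
\]
The vector $X_n+\delta F(X_n)$ is the midpoint of $X+2\delta F(X)$ and
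\[
X_n' := 2X_n-X+2\delta\big(F(X_n)-F(X)\big).
\]
Since $X_n' \to X$ almost surely, both $\phi(X_n')$ and $\phi(X_n)$ tend to $\phi(X)$. A second use of \eqref{eq:SC} therefore yields
\[
\liminf_n Q_{\epsilon_n}(\nu_n) \geq Q_{2\delta}(\mu)-2C\delta\|F(X)\|_2^2,
\]
and we conclude by letting $\delta \to 0^+$.
\end{proof}

The identity \eqref{eq:Der} is stated in \cite[Proposition 3]{BF} for all semiconcave functionals. A continuity assumption has to be added to that statement, since for $\xi \neq 0$ the functional \eqref{eq:Max} violates \eqref{eq:Der} at every measure. In the measure variable, this assumption is automatic for the value functions of universal costs, even on the line.

\begin{cor}[The case of value functions]
Let $d \geq 1$, let $\varphi$ be universal and assume \textnormal{(H)}. Then $\Vcal(\tau,\cdot)$ satisfies \eqref{eq:Der} for every $\tau \in [0,T]$ and $\mu \in \Pcal_c(\R^d)$.
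\end{cor}

\begin{proof}
By Theorem \ref{thm:Line} and compactness, $\varphi$ is uniformly $W_1$-continuous on each $\Pcal(B_R)$. By \eqref{eq:FlowLip} and (H)-$(iii)$, the total costs form an equicontinuous family on each $\Pcal(B_r)$ as the control varies. Their infimum is thus continuous, and Theorem \ref{thm:Der} applies.
\end{proof}

To conclude, in dimension $d \geq 2$ the $W_1$-Lipschitz hypothesis on the final cost cannot be weakened in any semiconcavity theorem that covers all data satisfying (H). Three points are not settled here. We do not know whether the endpoint $p'=p$ is allowed in Theorem \ref{thm:Engulf} when $1<p<\infty$, and we have no intrinsic description of the universal costs on the line. Finally, we claim no converse for a single problem with a non-trivial control set and a fixed running cost, where optimal trajectories might avoid the measures near which $\varphi$ is irregular.

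\end{document}
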